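# Constructing and Maintaining a Chain Event Graph in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Chain Event Graph (CEG) is obtained from a staged tree by merging situations with identical futures. Shenvi and Smith (2020) gave a backward algorithm for this transformation, together with a criterion for stopping it early. Methods from automata theory perform the transformation in time linear in the number $n$ of vertices. With these methods, however, a single revision of the tree can cost linear time again. We give a backward algorithm that builds an implicit representation of the CEG of any staged tree in expected time $O(n)$ and keeps it exact in expected time $O(\log n)$ per edit. An edit may change the stage of a situation, add or delete a leaf, or move an entire subtree. The numbers of vertices and edges of the CEG are always available, and we prove that no data structure maintains them asymptotically faster. We also sharpen the stopping criterion. The point at which merging stops on any given path is found in expected time $O(\log n)$, and the global stopping step is maintained in expected time $O(\log n\log\log n)$ per edit.

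## 1 Introduction

In medicine, forensic science and public health, the events that can happen next often depend on those that have already happened. An event tree describes such a process directly. Colouring its vertices to record equal transition probabilities gives a *staged tree*, and merging vertices with identical coloured futures gives a *Chain Event Graph* (Smith and Anderson, 2008).

Silander and Leong (2013) described this last transformation for stratified trees. Shenvi and Smith (2020) treated arbitrary staged trees, and their algorithm is used in the package `cegpy` (Walley et al., 2022). It works backwards from the leaves one layer at a time. Their optimal stopping theorem says that it may stop at the first layer in which nothing merges.

A model is seldom built only once. Experts revise the tree, and local search moves situations between stages. One such change can alter the CEG all the way up to the root. Early stopping then saves nothing, and even a linear-time algorithm is expensive if it must be repeated after every change.

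We make three contributions. First, we give a backward recursion with $O(\log n)$ expected steps, whatever the depth of the tree, whose result can be repaired in expected time $O(\log n)$ after an edit. Secondly, we use it to determine where merging stops, on each path and globally, without going through the layers. Lastly, we prove a matching lower bound for the repair time.

Section 2 fixes the notation. Section 3 presents the algorithm, states the theorems and discusses related work. Section 4 compares running times, and Section 5 closes with a discussion. All proofs are in Appendix A.

## 2 Notation and Preliminaries

Let $\mathcal S$ be a finite rooted tree in which the edges leaving any vertex have distinct labels. Its non-leaf vertices, the *situations*, are coloured by stage. Two situations are in the same *position* if their rooted subtrees are isomorphic by a map preserving colours and labels. A position is *non-trivial* if it contains at least two situations. The CEG $\mathcal C$ is obtained by merging each position into one vertex and all leaves into a sink.

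An *edit* is one of the following:

- changing the colour of a situation or the label of an edge;
- adding or deleting a leaf;
- detaching a subtree and attaching it below a vertex outside it.

A leaf that becomes a situation is given a colour. We do not require situations of one colour to have the same edge labels, so a stage can be restructured by successive edits. Throughout, $n$ bounds the number of vertices of $\mathcal S$.

**Example 1.** A trial has two arms with $M$ visits each. At each visit a patient leaves or continues, and visit $i$ has colour $i$ in both arms. The CEG has $M+2$ vertices. If the last visit in one arm gets a new colour, the CEG has $2M+2$ vertices.

We work on a word RAM with $\Theta(\log n)$-bit words, in which colours and labels fit in a word. We use three standard structures:

- dictionaries with linear space and $O(1)$ expected time per operation (Dietzfelbinger and Meyer auf der Heide, 1990);
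- finger search trees, which store a sorted list in linear space, insert or delete at a given place in time $O(1)$, and find a key $d$ places from a given one in time $O(\log(2+d))$ (Brodal et al., 2003);
- priority queues on $\{0,\dots,O(n)\}$ with $O(n)$ space and $O(\log\log n)$ time per operation (van Emde Boas, 1977).

We encode $\mathcal S$ as an ordered binary tree, whose vertices and edges we call *nodes* and *arcs*. Every node carries a letter and has zero or two children. A vertex $v$ becomes a node lettered by its colour and out-degree. Its right child is a blank leaf, and its left child is the list of edges of $v$ in label order. An empty list is a blank leaf. A non-empty list is a node lettered by its first label, whose left child encodes the head of that edge and whose right child is the rest of the list. A *top arc* joins a sentinel $\infty$ to the root.

Write $T_x$ for the node $x$ with all nodes and arcs below it, and $T_\infty$ for the whole tree. The *type* of $x$ is the isomorphism class of $T_x$. Two situations share a position exactly when their nodes have the same type.

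Give a node encoding a vertex of out-degree $d$ the weight $\mathrm{wt}=(1,d)$, and give other nodes the weight $(0,0)$. A type has the weight of its root. For a multiset $\mathcal K$ of binary trees, let $\Phi(\mathcal K)$ be the total weight of the distinct types occurring in it. When $\mathcal K$ consists of the encoding of $\mathcal S$,
$$\Phi(\mathcal K)=(|V(\mathcal C)|,\,|E(\mathcal C)|).$$

### 2.1 Why not just Store the Graph?

In Example 1, one edit creates $\Omega(n)$ vertices of the CEG. Any algorithm that stores the graph explicitly therefore needs linear time for some edits. We store it implicitly, in a form from which its size can be read at once and its edges listed when wanted.

## 3 A Recursive Algorithm to Construct and Maintain a CEG

The recursion produces sets $V_0\supseteq V_1\supseteq\cdots$ of nodes. We call the members of $V_t$ the *survivors* at level $t$. The *degree* of a node at level $t$ is the number of its children whose subtrees meet $V_t$. Only nodes of degree at most one are removed. Hence every subtree that meets $V_t$ has a unique highest survivor.

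At level $t$, the nodes and arcs are partitioned into *pieces* of three kinds.

- A survivor $x$ of degree 0 gives the *base* $T_x$.
- A survivor $x$ of degree 2 gives the *fork* $\{x\}$.
- Every survivor $x$ gives a *segment* $s_t(x)$. Let $a$ be the highest node for which $x$ is the highest survivor of $T_a$. The parent $y$ of $a$ is a survivor or $\infty$. If $y$ is a survivor of degree 1, then $s_t(x)=T_y\setminus T_x$ is *closed*, with *top* $y$. Otherwise $s_t(x)$ is *open*, and consists of $T_a\setminus T_x$ and the arc entering $a$.

The *interior* of $s_t(x)$ consists of the nodes on the path strictly between $x$ and $y$. Its total weight is $\mathrm{iw}(s_t(x))$. For a base or closed segment, $\mathrm{wt}$ denotes the weight of its highest node. We write $s[p]$ for the tree obtained by putting a subtree of type $p$ into the hole of $s$, and similarly for a word of segments read upwards. Once $V_t$ is empty, the whole tree is one piece and the recursion ends.

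**Step 1: Initialisation.** Let $V_0$ contain all nodes. Each piece is then a single node or arc. Every piece receives a *name*. A node is named by its letter and its number of children, and all arcs share one name.

**Step 2: Contraction.** Call a survivor $y$ *eligible* if both $y$ and the highest survivor $x$ strictly below it have degree 1. Let $c(x)$ and $c(y)$ be the names of the closed segments with these tops. Step $t$ forms $V_{t+1}$ as follows.

1. If $t\equiv0\pmod 3$, remove all survivors of degree 0. This is a *rake*.
2. If $t\equiv1\pmod 3$, remove every eligible $y$ with $c(x)=c(y)$.
3. If $t\equiv2\pmod 3$, give each level-$t$ name an independent fair bit. Remove every eligible $y$ for which $c(x)$ has bit 0 and $c(y)$ has bit 1.

Each level-$(t+1)$ piece is a connected union of level-$t$ pieces. Its name records the level, the names of these pieces and how they are joined. Names and bits are shared by all trees in $\mathcal K$.

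Let $x_1,\dots,x_k$ be the interior nodes of $s_{t+1}(x)$ removed at step $t$, in ascending order. The *expansion* of $s_{t+1}(x)$ is the word of names $s_t(x)s_t(x_1)\cdots s_t(x_k)$. It always has the form $c^kd$, with $c\ne d$ if $k\geq1$ (Lemma 2).

**Step 3: Counting.** For a non-empty set $U$ of segment names of one positive level, let $U^\varepsilon$ be the set of first letters of their expansions. Let $J_c$ be the set of $k\ge1$ for which some expansion has the form $c^kd$. If $J_c\neq\emptyset$, let $K_c=\max J_c$, and for $1\le j\le K_c$ put
$$U^{c,j}=\{d: c^jd\text{ is the expansion of a member of }U\}\cup\{c:\ j<K_c\}.$$
Define $F(\{s\})=\mathrm{iw}(s)$ at every level, and for $|U|\ge2$ define
$$F(U)=F(U^\varepsilon)+\sum_{c:\,J_c\ne\emptyset}\ \sum_{j=1}^{K_c}\bigl(\mathrm{wt}(c)+F(U^{c,j})\bigr).\tag{1}$$
This terminates because there is only one segment name at level 0. For each base name $b$ at a level divisible by 3, let $R_b$ be the set of names of the segments directly above its occurrences in $\mathcal K$. Compute all the values $F(R_b)$.

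**Step 4: Revision.** After an edit, rename the pieces near it at each level. Pass the resulting changes in the sets $R_b$ down the recursion (1). Appendix A.2 gives the details.

The first theorem, proved in Appendix A.1, shows that the recursion is short and counts each position once.

**Theorem 1 (Counting positions).** *For every tree, $\mathbb E|V_t|\le(4/5)^{\lfloor t/3\rfloor}|V_0|$. For every choice of the bits,*
$$\Phi(\mathcal K)=\sum_b\bigl(\mathrm{wt}(b)+F(R_b)\bigr).$$

Our main result is proved in Appendix A.2.

**Theorem 2 (Construction and maintenance).** *From any staged tree, a representation of its CEG can be built in expected time $O(n)$ and updated in expected time $O(\log n)$ per edit. Between operations it occupies expected space $O(n)$. It gives $|V(\mathcal C)|$ and $|E(\mathcal C)|$ in constant time. It decides whether two situations share a position in expected time $O(\log n)$, and lists $\mathcal C$ in expected time $O(\log n)$ per edge. All answers are always correct.*

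The *height* of a vertex is the length of its longest path to a leaf. Let $h^*$ be the greatest height of a situation in a non-trivial position, or 0 if there is none. With layers taken by height, the recursion of Shenvi and Smith makes its last change at step $h^*+1$. Their criterion therefore stops it at step $h^*+2$, unless it has already ended.

On an individual path, merging may stop much earlier. On the path from the root to a situation $v$, inclusive, the situations in non-trivial positions form a final stretch. Let $\rho(v)$ be their number. Appendix A.3 proves the following.

**Theorem 3 (Optimal stopping).** *At any time, $\rho(v)$ can be computed in expected time $O(\log n)$. If the expected time per edit is raised to $O(\log n\log\log n)$, then $h^*$ is also available in constant time.*

Appendix A.4 shows that the update time in Theorem 2 cannot be improved.

**Theorem 4 (Optimality).** *Any data structure that supports edits and reports $|V(\mathcal C)|$ needs $\Omega(\log n)$ time per operation. This holds in the cell-probe model with $\Theta(\log n)$-bit cells, even with amortisation and Las Vegas randomisation.*

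### 3.1 Related Work

Shenvi and Smith (2020) define layers by the shortest path to a leaf. This should be the longest path. In Example 1 with $M=2$, all four visits are at shortest distance one. The first visits are then compared before the second visits have merged, and they wrongly remain separate. We use heights when referring to their algorithm.

A CEG is the minimal directed acyclic graph of a labelled tree, so linear-time construction alone is classical (Downey et al., 1980; Revuz, 1992). Daciuk et al. (2000) and Carrasco and Forcada (2002) update minimal automata by processing the whole affected path. We know of no earlier algorithm that maintains the size of this graph in logarithmic time at arbitrary depth.

Step 2 draws on tree contraction (Miller and Reif, 1985) and its dynamic versions (see Acar et al., 2020). It also uses the consistent naming of blocks by Mehlhorn et al. (1997). The alternation of leaf, run and pair compression follows Jeż and Lohrey (2016). Our rules look only downwards, in the spirit of the content-defined boundaries of Pugh and Teitelbaum (1989). Thus all nodes of one type are removed together.

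The closest work is that of Gawrychowski et al. (2018) on dynamic strings. Applied to bracket encodings, their structure already tests whether two given subtrees are equal in logarithmic time, so that part of Theorem 2 is not new. They also navigate implicit parse trees, as we do, and their use of tries for common prefixes is related to Step 3. Pairwise tests do not, however, tell us how many positions an edit creates or destroys. Our new ingredients are the recursion (1) and the proof that an edit causes only $O(\log n)$ expected work in it.

## 4 Comparison

Table 1 compares analytical bounds, allowing hashing in every method. We report no experiments. Example 1 attains the linear update cost in each of the first three rows.

| Method | Construction | One edit |
|---|---|---|
| Layers with early stopping (Shenvi and Smith) | $O(n)$ | $\Theta(n)$ |
| Acyclic minimisation (Revuz) | $O(n)$ | $\Theta(n)$ |
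| Reprocessing the affected path (as in Daciuk et al.) | $O(n)$ | $\Theta(n)$ |
| Theorems 2 and 4 | $O(n)$ | $\Theta(\log n)$ |

*Table 1: Expected time, on worst-case inputs, to construct the CEG and to update it together with its size.*

## 5 Discussion

The CEG of any staged tree can be kept exact in optimal logarithmic time per edit, even when an edit changes half of its vertices. Nothing in the proofs uses the probabilistic meaning of the colours. The results therefore also hold for the distinct rooted subtrees of any ordered labelled tree.

Three questions remain. Our lower bound moves subtrees, so recolouring alone might be cheaper. We do not know whether the factor $\log\log n$ in Theorem 3 is necessary. We also do not know whether Theorem 2 holds without randomisation.

## Appendix A. Proofs

### A.1 Proof for Theorem 1

**Lemma 1.** *The set $V_t\cap T_a$, the level-$t$ pieces contained in $T_a$, and their names depend only on the type of $a$. So does the name of a level-$t$ open segment ending with the arc that enters $a$.*

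*Proof.* Use induction on $t$. The decision to remove $y$ depends only on degrees and names within $T_y$, which gives the first claim. An open segment at level $t+1$ consists of the level-$t$ open segment ending with the same arc, and possibly some closed segments within $T_a$. This gives the second. ∎

**Lemma 2.** *Every expansion has the form $c^kd$, with $c\neq d$ if $k\ge1$. At a rake $k=0$, and at other steps the expansion determines the name. At levels $t\equiv2\pmod 3$, adjacent closed segments have distinct names.*

*Proof.* A rake removes no node that has a survivor below it, so $k=0$. The other steps preserve degrees, so a new segment is exactly the union of those in its expansion.

Under rule 2, consecutive removed nodes are the tops of segments with one name $c$. The next name $d$ differs from $c$, since otherwise its top would also be removed.

Suppose that two adjacent closed segments produced by rule 2 both expand to $c^kd$. If $k=0$, the top of the upper one would have been removed. If $k\ge1$, the first $c$ of the upper one has a removed top, so it equals the preceding name $d$. Both cases are impossible.

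Rule 3 cannot remove two consecutive survivors, since one bit would have to be both 0 and 1. So $k\le1$, and $c\ne d$ by the previous paragraph. ∎

A rake joins at most five pieces into one. Every name therefore has a definition of $O(1)$ words, with powers stored by their exponents.

*Number of survivors.* Let $t\equiv0\pmod 3$ and condition on the earlier bits. Suppose there are $N$ survivors, of which $\lambda$ have degree 0. The number of survivors of degree 0 never increases, and it bounds the number of degree 2. Hence at most $4\lambda$ survivors at level $t+2$ are ineligible. By Lemma 2, each eligible one is removed with probability $1/4$. Since $|V_{t+2}|\le N-\lambda$,
$$\mathbb E|V_{t+3}|\le\min\{N-\lambda,\ \tfrac34(N-\lambda)+\lambda\}\le\tfrac45N.$$

*The formula.* For a type $p$ whose root survives at level $t$, let $U_t(p)$ be the set of names $s_t(x)$ over all nodes $x$ of type $p$ in $\mathcal K$.

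**Lemma 3.** *Let $U=U_{t+1}(p)$. Then $U^\varepsilon=U_t(p)$. Consider the types in $\mathcal K$ whose root is removed at step $t$ and whose highest level-$(t+1)$ survivor has type $p$. These are exactly the types $c^j[p]$ with $1\le j\le K_c$. They are distinct, and $U_t(c^j[p])=U^{c,j}$.*

*Proof.* By Lemma 1, all nodes of type $p$ survive at level $t+1$. This gives $U^\varepsilon=U_t(p)$.

By the same lemma, a type $q$ of the stated kind determines the word of level-$t$ segment names leading from that survivor to its root. At every occurrence of $q$, this word is a non-empty proper prefix of the expansion of a member of $U$. So it is some $c^j$ with $j\le K_c$, and $q=c^j[p]$. Conversely, every occurrence of such a prefix above a node of type $p$ ends at a removed node of type $c^j[p]$. The segment above that node is the next letter of the expansion, and these letters form $U^{c,j}$. ∎

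Let $G_t(p)$ be the total weight of the types $q\ne p$ in $\mathcal K$ whose highest level-$t$ survivor has type $p$. We claim that $G_t(p)=F(U_t(p))$.

If $U_t(p)=\{s\}$, these types are those of the interior nodes of $s$ in $s[p]$. They have different sizes, so their total weight is $\mathrm{iw}(s)$. Otherwise $t\geq1$. Group the types by the type of their highest level-$(t-1)$ survivor. Lemma 3 and induction then give exactly (1).

Finally, every type $q$ has a last level $t$ at which it contains a survivor. Its lowest survivors have degree 0, so step $t$ is a rake. A rake removes only nodes of degree 0, so there is just one survivor, the root of a base. By Lemma 1, base names at level $t$ correspond bijectively to their types. Thus $q$ is counted exactly once, in the term $\mathrm{wt}(b)+F(R_b)$ for this base $b$. ∎

### A.2 Proof for Theorem 2

#### The stored representation

We keep the names occurring in $\mathcal K$ in a dictionary, with reference counts, and discard unused names. Each name stores its bit, its weights, its size and the preorder offset of any hole. These are computed in constant time from its definition.

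The bits of the retained names determine which names are retained. Conditional on them, all other bits are independent and fair. So forgetting a bit and later drawing it afresh does not change the distribution in Step 2. The answers do not depend on the bits, so we may regard the sequence of operations as fixed.

Each set $R_b$ has a *record*. The record of a set $U$ holds its members, with counters, and the value $F(U)$. If $|U|\ge2$, it also holds:

- each $J_c$, in a finger search tree indexed by a dictionary;
- a record for $U^\varepsilon$;
- a record for $U^{c,j}$ for each $j\in J_c$.

The omitted sets $U^{c,j}$ all equal $\{c\}$, so their values of $F$ sum to $(K_c-|J_c|)\,\mathrm{iw}(c)$.

In $R_b$, the counter of $s$ is the number of places where $s$ is joined to $b$ in the definitions of stored names. Creating or discarding a name changes at most two such counters. In $U^\varepsilon$, the counter is the number of members of $U$ whose expansion begins with that letter. In $U^{c,j}$ all counters are one.

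Inserting a member that is already present increments its counter. Inserting into an empty set creates a singleton. We call any other insertion *proper*. A proper insertion of a name with expansion $c^kd$ proceeds as follows.

1. If $U$ was a singleton, create its at most two subordinate records, which are singletons.
2. Insert the first letter of $c^kd$ into $U^\varepsilon$.
3. If $k\ge1$ and $k\notin J_c$, add $k$ to $J_c$. If $k$ is below the previous maximum, start $U^{c,k}$ as $\{c\}$; we call this a *middle insertion*. Otherwise start it empty, and insert $c$ into the set at the previous maximum, if there is one.
4. If $k\geq 1$, insert $d$ into $U^{c,k}$.

We then adjust $F(U)$ by the changes in the terms of (1). Deletion reverses these operations. Apart from its recursive calls, each call takes constant expected time, with one exception. A middle insertion must search for the place of $k$, which from the least key costs
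$$O\bigl(\log(1+\min\{k,|J_c|\})\bigr).\tag{2}$$
Deletion needs no search, because the dictionary locates $k$.

#### Construction

The encoding is built in time $O(n)$, using radix sort on the labels. Steps 1 and 2 cost $O(\sum_t|V_t|)$. By Lemma 3, the records represent sets $U_t(p)$ for distinct pairs $(t,p)$. Their total size, and hence the number of proper insertions, is at most $\sum_t|V_t|$. We charge a search (2) to the $k$ nodes removed in one occurrence of the inserted segment above $p$. No node is charged twice. Theorem 1 now gives expected time and space $O(n)$.

#### Reduction to grafts

Write $C[X]$ for a tree with a distinguished subtree $X$ and surrounding context $C$. Suppose $\mathcal K$ contains $A=C[X]$ and $B=D[Y]$. A *graft* adds $A'=C[Y]$ to $\mathcal K$. Its inverse removes $A'$ while $A$ and $B$ remain.

Two grafts and two inverse grafts replace $C[X],D[Y]$ by $C[Y],D[X]$. Every edit consists of a constant number of these exchanges, together with the creation or disposal of trees with at most three nodes.

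Arcs are specified by their preorder ranks. Balanced search trees on the Euler tours, and on the labels at each vertex, supply these ranks and are updated in time $O(\log n)$. It therefore suffices to perform a graft or its inverse in expected time $O(\log n)$.

Let $e$ be the arc entering the hole of $C$, and let $f$ be the arc of $B$ entering $Y$. The *spine* consists of the nodes of $C$ on the path above $e$, followed by $\infty$. Each spine node other than $\infty$ has a *side tree*, rooted at its child away from $e$. By Lemma 1, nodes of $A'$ off the spine survive exactly as they do in $A$ or $B$.

A spine node is *firm* at level $t$ if its side tree and some lower side tree both meet $V_t$. It then has degree 2 in both $A$ and $A'$. We regard $\infty$ as a firm survivor at every level.

#### Few pieces change

Let $g_0$ be the lowest spine node. Given $g=g_t$, let $g'$ and $g''$ be the next two level-$t$ survivors above it in $A$, using $\infty$ if necessary. Let $g_{t+1}$ be the first of $g,g'$ that is firm at level $t+1$. If neither is firm, let it be the lowest level-$(t+1)$ survivor of $A$ at or above $g''$. We claim:

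(i) $g_t$ survives at level $t$ in both $A$ and $A'$, and the pieces outside $T_{g_t}$ and their names agree in the two trees;

(ii) no spine node strictly below $g_t$ is firm at level $t$.

Both hold at level 0. Statement (ii) persists because firm nodes survive and lost firmness is never regained. For (i), the fates of $g''$ and of the survivors above it are decided by pieces outside $T_g$. If $g$ is firm at level $t+1$, then $g'$ is ineligible and has positive degree, so it survives in both trees. In every case, $g_{t+1}$ survives in both trees and all nodes outside its subtree have the same fate. This proves (i).

The *window* of $A$ or $A'$ at level $t$ consists of the pieces in $T_{g_t}$ that are not within the subtree of a survivor off the spine. It is the path of pieces from $e$ up to $g_t$, together with the other open segment below each fork on that path. The region it covers only grows with $t$. By (i) and Lemma 1, every piece of $A'$ outside its window is a piece of $A$ or $B$ with the same name.

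Let $z_t$ and $z'_t$ count the spine survivors strictly below $g_t$ in $A$ and $A'$. The windows have $O(1+z_t)$ and $O(1+z_t')$ pieces.

By (ii), at most one side tree attached strictly below $g_t$ meets $V_t$. So at most one of the $z_t$ survivors has degree 2, and only the lowest can have degree 0. All but four of them are therefore eligible. Only $g$ and $g'$ can join them at the next level. Thus $z_{t+1}\le z_t+2$ always, and under rule 3
$$\mathbb E[z_{t+1}\mid\text{earlier bits}]\le\tfrac34z_t+3.$$
It follows that $\mathbb Ez_t=O(1)$, and likewise $\mathbb Ez'_t=O(1)$.

Let $L$ be the last level of any of $A,B,A'$, where a finished tree remains a single piece. Since $z_t$ and $z_t'$ are also bounded by the numbers of survivors, Theorem 1 gives
$$\mathbb E\sum_{t\le L}(1+z_t+z'_t)=O\Bigl(\sum_{t\ge0}\min\{1,\,n(4/5)^{t/3}\}\Bigr)=O(\log n).\tag{3}$$

#### Computing the new names

A *cursor* to a piece of $A$ or $B$ holds its name, the preorder intervals of the subtrees at its top and in its holes, and a cursor to the enclosing piece at the next level. A descent from the name of the whole tree gives cursors to all pieces containing $e$ or $f$ in time $O(L)$. Within a power, the correct copy is found by division.

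A neighbour of a piece lies either in the same enclosing piece or at the boundary of a neighbour of that enclosing piece. We store all cursors and neighbour answers for the duration of the graft. A new request for a neighbour then costs constant time plus at most one request at the next level.

We make requests only within a fixed distance of the window of $A$, or of the piece of $B$ containing $f$. Passing to enclosing pieces maps windows into windows and does not increase distances. So the induced requests satisfy the same restriction. Each piece has at most three neighbours, and hence all requests together cost $O(\sum_{t\le L}(1+z_t))$.

Walking upwards from $e$, we find $g_t$ and the window of $A$ for successive $t$. The preorder intervals show which side trees contain survivors, and hence which nodes are firm.

The windows of $A$ and $A'$ agree at level 0. Suppose that the level-$t$ window of $A'$ is known. Any other level-$t$ piece in the region of its next window is of one of two kinds:

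- a piece of $A$, lying in $C$ and within the level-$(t+1)$ window of $A$;
- a piece of $B$, lying in $Y$ and within the level-$(t+1)$ piece containing $f$.

We obtain these by unfolding the enclosing pieces once, keeping powers as powers and splitting them at the boundaries. This describes the region by $O(1+z_{t+1}+z'_t)$ names and powers.

All fates in the region are known from $A$ or $B$, except those of the spine survivors up to $g'$. We decide these at most $z_t'+2$ fates by Step 2, fetching a piece just below the window when the rule needs it. We then group the pieces and look up or create their names.

By (3), the name of $A'$ is found in expected time $O(\log n)$, and $O(\log n)$ names are created in expectation. An inverse graft discards only names of window pieces, so reference counting takes the same expected time.

#### Updating the records

Write $U_t(p)$ and $U_t'(p)$ for the sets before and after a graft. Call a type *old* if it occurred before the graft. Any other type occurs just once, on the spine, since spine nodes have subtrees of different sizes. Its sets are singletons and receive no proper insertion.

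The maps $U\mapsto U^\varepsilon$ and $U\mapsto U^{c,j}$ are monotone, so sets only grow during a graft. Each proper insertion at level $t$ therefore corresponds to a different pair $(p,s)$ with $p$ old and $s\in U'_t(p)\setminus U_t(p)$.

Subtrees of old types are old. So the spine nodes of old type, if there are any, are those up to some node $y^*$.

**Lemma 4.** *At each level there are at most three such pairs. Each consists of the type and segment name of the highest survivor in one of the following subtrees of $A'$: (a) $Y$; (b) the lowest side tree that meets $V_t$; (c) $T_{y^*}$.*

*Proof.* The pair comes from a survivor $x$ of $A'$. If the next survivor above $x$ had an old type, the pair would already have occurred, by Lemma 1. Thus, if $x$ is on the spine, we are in case (c). Otherwise $x$ is the highest survivor of $Y$ or of a side tree. If that side tree is not the lowest one meeting $V_t$, it hangs from a firm node. Then $s_t(x)$ is open in both $A$ and $A'$, and has the same name in both by Lemma 1. ∎

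So there are $O(L)$ proper insertions. It remains to bound the searches (2).

Consider a middle insertion of $c^kd$ in the record of $U_{t+1}(p)$, and put $q=c^k[p]$. Then $U_t'(q)\supseteq\{c,d\}$, so $q$ is old. Since $k$ was absent from $J_c$, we have $U_t(q)=\{c\}$. Hence $(q,d)$ is one of the pairs of Lemma 4, arising from a node $x$. Different middle insertions at this level give different types $q$, so each case accounts for at most one of them.

In case (a), the copy of $x$ in $B$ has a segment named $c$, and this segment contains $f$. Since $x$ has type $q$, step $t$ joins this segment to the $k$ copies of $c$ below it. The piece of $B$ containing $f$ therefore grows by a factor of at least $k+1$. The product of these factors over all levels is $O(n)$, so these searches cost $O(\log n)$ in total.

In case (b), the copy of $x$ in $A$ has a segment named $c$. This segment is closed and its top is on the spine, so it contains $e$. The same argument applies in $A$.

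For case (c), let $p_t$ be the type of the highest level-$t$ survivor of $T_{y^*}$. Take the greatest $t$ at which this case gives a middle insertion. That search costs $O(\log n)$, and $U_t(p_t)$ is a singleton. By Lemma 3, each $U_i(p_i)$ with $i<t$ is one of the sets derived from $U_{i+1}(p_{i+1})$. Sets derived from a singleton are singletons. By Lemma 4, $|U_i'(p_i)|\le4$ for all $i\le t$. Every other search of case (c) takes place in one of these records, so it costs $O(1)$.

The records are thus updated in expected time $O(\log n)$. An inverse graft removes the same pairs and needs no searches.

#### Queries

We maintain the sum in Theorem 1, which gives $|V(\mathcal C)|$ and $|E(\mathcal C)|$.

A graft whose context is just the top arc gives the name of any subtree as a tree in its own right. By Lemma 1, two such names agree exactly when the types agree. This tests whether two situations share a position.

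To list $\mathcal C$, search $\mathcal S$ from the root and expand a vertex only if this name has not been met before. This uses one graft per edge of $\mathcal C$. The grafts are undone at the end of each query. ∎

### A.3 Proof for Theorem 3

Give $v$ an unused colour. The situations on the root-to-$v$ path now lie in distinct new positions, and the subtrees of all other vertices are unchanged. No two situations on the path shared a position before, because their subtrees have different sizes. So the former position of such a situation remains in the CEG exactly when it was non-trivial. Hence $|V(\mathcal C)|$ increases by exactly $\rho(v)$. We read off the increase and restore the colour.

For $h^*$, let $\mathrm{ht}(q)$ be the greatest number of nodes encoding situations on a downward path in the type $q$. Call a type *repeated* if it occurs at least twice in the encoding of $\mathcal S$. Then $h^*$ is the greatest value of $\mathrm{ht}$ on a repeated type. We keep the following *candidates* in a priority queue, with a counter for each value.

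1. For each name used at least twice in the definitions of stored names, counting exponents: the greatest $\mathrm{ht}$ of a complete subtree $T_x$ within its piece, or 0 if there is none.
2. For each $s\in R_b$ with counter at least two: $\mathrm{ht}(s[b])$.
3. For each record $U_t(p)$ and each letter $a$ beginning the expansions of at least two members: $\mathrm{ht}(a^\ell[p])$, where $\ell$ is greatest such that two members have expansions beginning with $a^\ell$.

A segment acts on $\mathrm{ht}$ by a map $h\mapsto\max(h+\alpha,\beta)$. Such maps can be composed and raised to powers in constant time. We store this map and the value in item 1 with each name, and $\mathrm{ht}(p)$ with each record.

In item 3, $\ell=K_a$ if two members have that exponent. Otherwise $\ell$ is the second largest key of $J_a$, or 1 if there is none. Thus each elementary operation in Appendix A.2 changes $O(1)$ candidates, each computable in constant time. An edit costs $O(\log n\log\log n)$ in expectation.

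Between edits, every positive candidate is the value of $\mathrm{ht}$ on a subtree with two distinct occurrences. So no candidate exceeds $h^*$.

Conversely, let $x\ne x'$ have the same type $q$. Let $\tau$ be the last level at which $q$ contains a survivor. For $t\le\tau$, let $x_t$ and $x_t'$ be the highest survivors of $T_x$ and $T_{x'}$. They have a common type $p_t$, and their segments have the same name at level 0.

Suppose the segment names agree at some level $t$ and differ at level $t+1\le\tau$. By Lemma 1, the two expansions share the prefix $w$ ending with $s_t(x_t)$, and $w[p_{t+1}]$ contains $q$. By Lemma 2, a common prefix of the expansions of two distinct names is a power of one letter. The set $U_{t+1}(p_{t+1})$ has at least two members. Repeated use of Lemma 3 derives it from some $R_b$ through sets that are not singletons, so it has a record. Item 3 gives a candidate of at least $\mathrm{ht}(q)$.

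Otherwise, at level $\tau$ the same base name $b$ and segment name $s$ occur at both nodes, and $s[b]$ contains $q$. Consider the two enclosing pieces at level $\tau+1$. If they coincide or have different names, item 2 applies. If not, pass to enclosing pieces for as long as they remain distinct and have equal names. The last such name is used twice, and its piece contains $T_x$, so item 1 applies.

Hence $h^*$ is the largest candidate, or 0 if there is none. We store it after each edit. ∎

### A.4 Proof for Theorem 4

Pătraşcu and Demaine (2006, Theorem 2.4) consider edge insertions, edge deletions and connectivity queries on $N$ vertices. They prove that these require $\Omega(\log N)$ time per operation in the stated model, even if the graph is always a disjoint union of paths. We simulate each operation by $O(1)$ edits and size queries.

Give each vertex $a$ two copies $a^0,a^1$. Represent each undirected path by two oppositely directed paths, each containing one copy of every vertex on it. Inserting or deleting an edge adds or removes two directed links, which are found in $O(1)$ probes. Vertices $a$ and $b$ are connected exactly when $a^0$ shares a directed path with $b^0$ or $b^1$.

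Now form a staged tree containing two identical replicas of these directed paths. Each of the $2N$ copies gives one situation in each replica, and these two situations form a stage. Each such situation has an edge *stop* to a leaf. It also has an edge *go* to its successor, or to a leaf if it has none. The root has its own colour and one edge reserved for each of these situations. That edge leads to the situation if it starts a path, and to a leaf otherwise.

The tree has $12N+1$ vertices, and changing a link takes $O(1)$ edits. The initial tree depends only on $N$, so its representation can be built into a cell-probe algorithm.

Give a set $Q$ of situations in the first replica distinct unused colours. Then $|V(\mathcal C)|$ increases by the number $\delta(Q)$ of non-root situations at or above a member of $Q$. Two distinct situations $u,v$ of this replica lie on the same directed path exactly when
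$$\delta(\{u,v\})<\delta(\{u\})+\delta(\{v\}).$$
Finding these three values and restoring the colours takes $O(1)$ operations. The lower bound follows. ∎
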